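# Convergence of Multiplicative Updates for Regularized Tri-Factor Deconvolution: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

ARTdeConv, due to Liu, Li, Zheng and Zou, estimates cell-type proportions by applying multiplicative updates to a regularized factorization $Y\approx\Theta\,\mathrm{diag}(s)P$. Its main theorem asserts that the iterates converge to a stationary point. We show that this is false as stated. The hypotheses allow $\|s^t\|\to\infty$, and they allow an objective with no feasible stationary point. We then prove two corrected statements. First, if a quadratic penalty on $s$ of any positive weight is added to the objective and to the update, the whole sequence converges to a stationary point under the original hypotheses. Second, for the unmodified algorithm with positive reference proportions, boundedness of $s^t$ implies that $\Theta^t$ and $P^t$ converge and that every cluster point is stationary. In both statements, entries initialized at zero are held fixed and limits of $s$ may have zero entries. The proofs use one descent inequality and the Łojasiewicz inequality for polynomials.

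**Keywords:** Cell-type deconvolution, Counterexample, Łojasiewicz inequality, Multiplicative updates, Non-negative matrix factorization

## 1. Introduction

Bulk gene expression mixes the signals of several cell types, and non-negative matrix factorization (NMF) is a common way to separate them. ARTdeConv (Liu et al., n.d.) fits three factors: signatures $\Theta$, mRNA amounts $s$, and proportions $P$. It penalizes $\Theta$ and $P$, leaves $s$ unpenalized, and uses the multiplicative updates (MU) of Lee and Seung (2000). Theorem 1 of Liu et al. states that the iterates converge to a stationary point.

Convergence of MU is delicate because a coordinate near zero moves slowly even when its partial derivative is negative. Many analyses therefore alter the update near zero or keep all entries above a positive floor (Lin, 2007; Gillis and Glineur, 2012; Leplat, 2026). Zhao and Tan (2016) study regularized MU through block majorization. Liu et al. take a related route, building three families of auxiliary functions and invoking the block successive upper-bound minimization (BSUM) theorem of Razaviyayn et al. (2013).

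A separate line of work shows that a scale-invariant factorization can be ill-posed when one factor is unpenalized (Marmin et al., 2023; Cohen and Leplat, 2024, Proposition 1). This mechanism affects every cell type in ARTdeConv that lacks a reference signature.

In this article, we show that **Theorem 1 of Liu et al. is false, so it cannot be proved at its stated strength.** We give a short proof of whole-sequence convergence after one change to the method, an arbitrarily small penalty on $s$. We also describe the bounded runs of the unchanged method when the reference proportions are positive. Stationarity is taken over the closed orthant with initial zeros held fixed. Neither auxiliary functions nor a convergence theorem for another algorithm is used.

The closest precedents for the proof are the scaled Kurdyka–Łojasiewicz analysis of entropic mirror descent by Chen and So (2026) and the square-root parametrizations of Chen, Fan and So (2026) and Salek and Hayashi (2026, Theorem 2.4). The last of these also contains the standard sign argument that we use at the boundary. The summation and covering arguments are familiar from Absil et al. (2005) and Bolte et al. (2014), and the descent inequality is Lee and Seung's. What we add are the counterexamples, the adaptation to alternating updates whose denominators may tend to zero, and the treatment of vanishing components.

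Section 2 describes the objective and the algorithm, and Section 3 states the results. Section 4 gives the counterexamples and Section 5 discusses limitations. The remaining proofs are in the Supplementary Material, where Sections A and C form the complete proof of the first corrected theorem.

## 2. Model

### 2.1. Notation

There are $m$ genes, $n$ samples, and $K\le\min(m,n)$ cell types, of which the first $K_0<K$ have reference signatures. The data are $Y\in\mathbb R_+^{m\times n}$. We collect $\Theta\in\mathbb R_+^{m\times K}$, $s\in\mathbb R_+^K$ and $P\in\mathbb R_+^{K\times n}$ into one vector $x$ with coordinates $x_l$. The $k$-th column of $\Theta$ is $\theta_k$, and the $k$-th row of $P$ is $p_k^\top$. Put
$$\hat Y=\Theta\,\mathrm{diag}(s)P,\qquad E=\hat Y-Y .$$
Norms are Euclidean or Frobenius. The product $\odot$, quotients, and square roots of vectors are entrywise.

### 2.2. Tri-factor Objective

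Let $\alpha_1,\alpha_2,\beta>0$ be the tuning parameters of Liu et al. For $k\le K_0$, let $c_k\ge0$ be the reference signature and put $a_k=mn\alpha_1$. For $k>K_0$, put $c_k=0$ and $a_k=mn\alpha_2$. Let $\mu_k\ge0$ be the reference proportion of type $k$, let $r_k>0$ be its range, and put $b_k=mn\beta/r_k$. For $\gamma\ge0$, define
$$F_\gamma(x)=\frac12\|E\|^2+\frac12\sum_{k=1}^K\Big\{a_k\|\theta_k-c_k\|^2+b_k\|p_k-\mu_k\mathbf 1\|^2+\gamma(s_k-1)^2\Big\}.\tag{1}$$
The objective of Liu et al. is $F_0/(mn)$. The derivatives of (1) are
$$\begin{aligned}
\nabla_{\theta_k}F_\gamma&=s_kEp_k+a_k(\theta_k-c_k),\\
\nabla_{p_k}F_\gamma&=s_kE^\top\theta_k+b_k(p_k-\mu_k\mathbf 1),\\
\partial_{s_k}F_\gamma&=\theta_k^\top Ep_k+\gamma(s_k-1).
\end{aligned}\tag{2}$$

### 2.3. Multiplicative Update Algorithm

One iteration $x^t\mapsto x^{t+1}$ performs the following three steps in order. Each step treats all $k$ simultaneously, and $\hat Y$ is recomputed between steps.
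$$\begin{aligned}
\theta_k&\leftarrow\theta_k\odot\frac{s_kYp_k+a_kc_k}{s_k\hat Yp_k+a_k\theta_k},\\
p_k&\leftarrow p_k\odot\frac{s_kY^\top\theta_k+b_k\mu_k\mathbf 1}{s_k\hat Y^\top\theta_k+b_kp_k},\\
s_k&\leftarrow s_k\,\frac{\theta_k^\top Yp_k+\gamma}{\theta_k^\top\hat Yp_k+\gamma s_k}.
\end{aligned}\tag{3}$$
Zero entries remain zero. For $\gamma=0$, this is Algorithm 1 of Liu et al., run without its stopping rule.

## 3. Convergence Analysis

We keep the hypotheses of Liu et al. The following assumption combines their initialization with their Assumption 1. Their Assumption 2 asks that the data have bounded entries, which is automatic for fixed matrices.

**Assumption 1** (Initialization)**.** *We have $\Theta^0\ge0$, $P^0\ge0$, $s^0>0$, and $\theta_k^0=c_k$ for $k\le K_0$. For each $k$ there are indices $j_k,i_k$ such that $\theta^0_{j_kk}>0$, $p^0_{ki_k}>0$, and row $j_k$ and column $i_k$ of $Y$ are entrywise positive.*

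Call a coordinate *free* if its initial value is positive. Let $\mathcal X$ be the set of $x\ge0$ whose other coordinates vanish. A point $x\in\mathcal X$ is *stationary on $\mathcal X$* if
$$x_l\,\partial_lF_\gamma(x)=0\quad\text{and}\quad\partial_lF_\gamma(x)\ge0\qquad\text{for every free }l.\tag{4}$$
For a positive initialization, these are the usual Karush–Kuhn–Tucker conditions on the whole orthant. For other initializations, Section 4.3 shows that the restriction to free coordinates cannot be dropped.

We begin with the obstruction to the original statement. Put
$$\tau=\min\big\{\tfrac12\|Y-X\|^2:\ \operatorname{rank}X\le K_0\big\}.$$

**Proposition 1** (Divergence of the Original Algorithm)**.** *Let $\gamma=0$ and let Assumption 1 hold. Every cluster point of $(x^t)$ has $\theta_k=0$ for all $k>K_0$. If $F_0(x^t)<\tau$ for some $t$, then $\|s^t\|\to\infty$.*

The original algorithm can therefore converge only by discarding every cell type without a reference. Any positive $\gamma$ restores convergence.

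**Theorem 1** (Convergence with a Penalty on $s$)**.** *Let $\gamma>0$ and let Assumption 1 hold. Then the whole sequence $(\Theta^t,s^t,P^t)$ generated by (3) converges to a stationary point of $F_\gamma$ on $\mathcal X$.*

The proof follows the single quantity $\delta_t=\{F_\gamma(x^t)-F_\gamma(x^{t+1})\}^{1/2}$. Up to constants, it bounds both the step length and $\|\sqrt{x^t}\odot\nabla F_\gamma(x^t)\|$. The latter is half the gradient norm of the polynomial $z\mapsto F_\gamma(z\odot z)$, so the Łojasiewicz inequality makes $\delta_t$ summable. The limit is stationary because a positive coordinate that eventually increases cannot tend to zero.

With some additional work on components that vanish, the same estimates apply to the original algorithm.

**Theorem 2** (Bounded Runs of the Original Algorithm)**.** *Let $\gamma=0$, let Assumption 1 hold, and let $\mu_k>0$ for $k\le K_0$. If $(s^t)$ is bounded, then $\Theta^t$, $P^t$, $\Theta^t\mathrm{diag}(s^t)$ and $s_1^t,\dots,s_{K_0}^t$ converge, and every cluster point of $(x^t)$ is a stationary point of $F_0$ on $\mathcal X$.*

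## 4. Counterexamples

### 4.1. Divergence for Every Choice of Tuning Parameters

Take entrywise positive matrices $\Theta^0$ and $P^0$ of rank $K$, and use the first $K_0$ columns of $\Theta^0$ as references. For $\lambda>0$, set $s^0=\lambda\mathbf 1$ and $Y=\lambda\Theta^0P^0$. Assumption 1 holds. The initial residual vanishes, so $F_0(x^0)$ does not depend on $\lambda$. Since $Y$ has rank $K>K_0$, the number $\tau$ is a positive multiple of $\lambda^2$. For all large $\lambda$, Proposition 1 therefore gives $\|s^t\|\to\infty$.

For an explicit instance, let $m=n=K=2$, $K_0=1$, $a_k=b_k=1$, $\mu_k=1/2$, and
$$\Theta^0=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad P^0=\tfrac13\Theta^0,\quad s^0=\begin{pmatrix}9\\9\end{pmatrix},\quad Y=\begin{pmatrix}15&12\\12&15\end{pmatrix}.$$
The singular values of $Y$ are $27$ and $3$, so $\tau=9/2$, whereas $F_0(x^0)=23/9$.

### 4.2. An Objective with No Feasible Stationary Point

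One might read the original theorem as asserting only convergence to the *set* of stationary points. On the feasible set of Liu et al., which requires $s>0$, that set can be empty. The reason is the following consequence of (2):
$$\theta_k^\top\nabla_{\theta_k}F_0-s_k\,\partial_{s_k}F_0=a_k\|\theta_k\|^2\qquad(k>K_0).\tag{5}$$

Let $m=n=K=2$, $K_0=1$, $\mu_2>0$, $c_1=(1,1)^\top$, and $Y=y\mathbf 1^\top$ with $y=(1,2)^\top$. Any positive initialization with $\theta_1^0=c_1$ satisfies Assumption 1. Suppose that $x$ is stationary for $F_0$ and has $s>0$.

By (5), $\theta_2=0$, and the conditions for $p_2$ then give $p_2=\mu_2\mathbf 1$. The two entries of $p_1$ minimize the same strictly convex function on $\mathbb R_+$, so they have a common value $\pi$. Hence $E=e\mathbf 1^\top$ with $e=s_1\pi\theta_1-y$.

The condition $\nabla_{\theta_2}F_0=2s_2\mu_2e\ge0$ gives $e\ge0$, which forces $\pi>0$ and $\theta_1>0$. Then $0=\partial_{s_1}F_0=2\pi\theta_1^\top e$ gives $e=0$, and $\nabla_{\theta_1}F_0=0$ gives $\theta_1=c_1$. Thus $y$ is a multiple of $c_1$, a contradiction.

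### 4.3. Entries Initialized at Zero

Fix any $\gamma\ge0$ and $m\ge2$. Let row $j$ of $\Theta^0$ vanish, let every other initial coordinate be positive, and put $c_k=\theta_k^0$ for $k\le K_0$. Take $Y=\lambda\mathbf 1\mathbf 1^\top$. Assumption 1 holds, and $F_\gamma(x^0)<\frac12\|Y\|^2$ for large $\lambda$.

Every cluster point then has $\hat Y\ne0$, so $s_kp_k\ne0$ for some $k$. At that point $\partial F_\gamma/\partial\theta_{jk}=-s_k(Yp_k)_j<0$. Hence no cluster point is stationary on the whole orthant.

## 5. Discussion

The original proof breaks at Proposition 4 of Liu et al., which asserts that the initial sub-level set is compact. For $k>K_0$ and $\lambda\ge1$, replacing $(\theta_k,s_k)$ by $(\theta_k/\lambda,\lambda s_k)$ preserves the fit and does not increase the penalty. That sub-level set is therefore always unbounded. The coercivity argument given there lets $s_k$ grow while treating $\theta_kp_k^\top$ as fixed.

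Theorem 1 repairs this by adding one term to the numerator and one to the denominator of the update for $s$. It concerns a different objective, and we make no claim about its limit as $\gamma\downarrow0$.

Two questions about the original algorithm remain open here. Theorem 2 does not establish convergence of $s_k^t$ for $k>K_0$, although these coordinates multiply columns that tend to zero. Also, $P^t$ and $\Theta^t\mathrm{diag}(s^t)$ may still converge when $s^t$ is unbounded. In particular, our counterexamples do not contradict the empirical accuracy reported for ARTdeConv.

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Mathematical Programming*, 146:459–494, 2014.

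H. Chen, J. Fan, and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.

H. Chen and A. M.-C. So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.

J. E. Cohen and V. Leplat. Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models. arXiv:2403.18517, 2024.

N. Gillis and F. Glineur. Accelerated multiplicative updates and hierarchical ALS algorithms for nonnegative matrix factorization. *Neural Computation*, 24(4):1085–1105, 2012.

D. Lee and H. S. Seung. Algorithms for non-negative matrix factorization. *Advances in Neural Information Processing Systems*, 13, 2000.

V. Leplat. Joint majorization-minimization for nonnegative CP and Tucker decompositions under β-divergences: unfolding-free updates. arXiv:2602.14683, 2026.

C.-J. Lin. On the convergence of multiplicative update algorithms for nonnegative matrix factorization. *IEEE Transactions on Neural Networks*, 18(6):1589–1596, 2007.

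T. Liu, Q. Li, X. Zheng, and F. Zou. Adaptive regularized tri-factor non-negative matrix factorization for cell type deconvolution. Manuscript, n.d. Statement numbers refer to the version whose Theorem 1 appears in Section 3 and is proved in Supplementary Section D.

S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pages 87–89. CNRS, 1963.

A. Marmin, J. H. de Morais Goulart, and C. Févotte. Majorization-minimization for sparse nonnegative matrix factorization with the β-divergence. *IEEE Transactions on Signal Processing*, 71, 2023. arXiv:2207.06316.

M. Razaviyayn, M. Hong, and Z.-Q. Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization*, 23(2):1126–1153, 2013.

F. Salek and M. Hayashi. Relative-entropy geometry and convergence in nonconvex wiretap optimization. arXiv:2610.18785, 2026.

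R. Zhao and V. Y. F. Tan. A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization. arXiv:1609.00951, 2016.

# Supplementary Material

Throughout, Assumption 1 holds and $F=F_\gamma$. The letter $C$ denotes constants that do not depend on $t$.

## A. The MU Steps

### A.1. Positivity and Direction

Free coordinates stay positive. Indeed, as long as they are positive, their three numerators in (3) are at least
$$s_kY_{ji_k}p_{ki_k},\qquad s_kY_{j_ki}\theta_{j_kk},\qquad\theta_{j_kk}Y_{j_ki_k}p_{ki_k},$$
and their denominators are at least $a_k\theta_{jk}$, $b_kp_{ki}$ and $s_k\|\theta_k\|^2\|p_k\|^2$. All six quantities are positive.

Let $g_l^t$ be the value of $\partial_lF$ just before coordinate $l$ is updated in iteration $t$. By (2), it equals the denominator minus the numerator in (3). Hence, for free $l$,
$$x_l^{t+1}-x_l^t\ \text{ has the sign of }\ -g_l^t.\tag{S.1}$$

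### A.2. A Descent Lemma

**Lemma 1.** *Let $\gamma\ge0$. The values $F(x^t)$ are non-increasing, the sequences $\Theta^t$ and $P^t$ are bounded, and $\delta_t=\{F(x^t)-F(x^{t+1})\}^{1/2}$ tends to zero. Moreover,*
$$\|\Theta^{t+1}-\Theta^t\|+\|P^{t+1}-P^t\|\le C\delta_t,\qquad\big(\gamma+\|\theta_k^{t+1}\|^2\|p_k^{t+1}\|^2\big)(s_k^{t+1}-s_k^t)^2\le2\delta_t^2.\tag{S.2}$$
*Along any subsequence on which $s^t$ is bounded,*
$$|g_l^t-\partial_lF(x^t)|\le C\delta_t,\qquad\big\|\sqrt{x^t}\odot\nabla F(x^t)\big\|\le C\delta_t.\tag{S.3}$$

*Proof.* Consider one of the three steps, and let $v>0$ list the free coordinates it updates. As a function of $v$, the objective is $\frac12v^\top Av-w^\top v$ plus a constant, where $A$ is symmetric and entrywise non-negative. The step is $v\leftarrow v\odot w/(Av)$. With $g=Av-w$ and $D=\mathrm{diag}(Av/v)$, its increment is $d=-D^{-1}g$. Since
$$d^\top(D-A)d=\frac12\sum_{l,h}A_{lh}v_lv_h\Big(\frac{d_l}{v_l}-\frac{d_h}{v_h}\Big)^2\ge0,$$
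the step lowers $F$ by
$$d^\top Dd-\tfrac12d^\top Ad\ \ge\ \tfrac12d^\top Dd\ =\ \frac12\sum_l\frac{v_lg_l^2}{(Av)_l}\ \ge\ \frac12\sum_lA_{ll}d_l^2.\tag{S.4}$$
The last inequality uses $(Av)_l\ge A_{ll}v_l$.

Thus $F(x^t)$ decreases to a non-negative limit, so $\delta_t\to0$, and the penalties in (1) bound $\Theta^t$ and $P^t$. Each step lowers $F$ by at most $\delta_t^2$. The entry $A_{ll}$ is at least $a_k$ in the first step and at least $b_k$ in the second. In the third it equals $\gamma+\|\theta_k^{t+1}\|^2\|p_k^{t+1}\|^2$. This proves (S.2).

The three steps start from $(\Theta^t,s^t,P^t)$, $(\Theta^{t+1},s^t,P^t)$ and $(\Theta^{t+1},s^t,P^{t+1})$, all within $C\delta_t$ of $x^t$. When $s^t$ is bounded, these points lie in a fixed ball, on which $\nabla F$ is Lipschitz and the denominators $(Av)_l$ are bounded above. The first fact gives the first bound in (S.3). The second fact and (S.4) give $\sqrt{x_l^t}\,|g_l^t|\le C\delta_t$. Combining the two estimates completes (S.3). □

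## B. Proof of Proposition 1

Let $x^*$ be a cluster point. Applying (S.3) along a subsequence converging to $x^*$ gives $x^*\odot\nabla F_0(x^*)=0$. By (5), $\theta_k^*=0$ for $k>K_0$. The fitted matrix at $x^*$ thus has rank at most $K_0$, so $F_0(x^t)\ge F_0(x^*)\ge\tau$ for all $t$.

If $F_0(x^t)<\tau$ for some $t$, there is consequently no cluster point. Since $\Theta^t$ and $P^t$ are bounded, $\|s^t\|\to\infty$. □

## C. Proof of Theorem 1

We use one external result.

**Łojasiewicz inequality** (Łojasiewicz, 1963)**.** *For a real polynomial $H$ on $\mathbb R^N$ and any $\bar z\in\mathbb R^N$, there are $\nu\in(0,1)$ and $C>0$ such that $|H(z)-H(\bar z)|^\nu\le C\|\nabla H(z)\|$ on a neighborhood of $\bar z$.*

**Lemma 2.** *Let $\gamma\ge0$ and suppose that $(s^t)$ is bounded.*

*(i) $\sum_t\delta_t<\infty$.*

*(ii) If $l$ is free, $x_l^t\to\xi$ and $\partial_lF(x^t)\to\eta$, then $\xi\eta=0$ and $\eta\ge0$.*

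*Proof.* (i) Put $H(z)=F(z\odot z)$, $z^t=\sqrt{x^t}$, $F_\infty=\lim F(x^t)$, and $\varepsilon_t=F(x^t)-F_\infty$. The cluster set of the bounded sequence $(z^t)$ is compact, and $H=F_\infty$ on it. Cover it by finitely many of the open neighborhoods above, and take the largest $\nu$ and $C$. For large $t$, the point $z^t$ lies in their union and $\varepsilon_t\le1$. By (S.3),
$$\varepsilon_t^\nu\le C\|\nabla H(z^t)\|=2C\big\|\sqrt{x^t}\odot\nabla F(x^t)\big\|\le C'\delta_t.$$
For such $t$, either $\delta_t=0$ or
$$\delta_t=\frac{\varepsilon_t-\varepsilon_{t+1}}{\delta_t}\le C'\,\frac{\varepsilon_t-\varepsilon_{t+1}}{\varepsilon_t^\nu}\le C'\int_{\varepsilon_{t+1}}^{\varepsilon_t}u^{-\nu}\,du.$$
These integrals have a finite sum because $\nu<1$.

(ii) By (S.3), $\xi\eta=0$ and $g_l^t\to\eta$. If $\eta<0$, then (S.1) shows that the positive sequence $x_l^t$ eventually increases. This gives $\xi>0$, contradicting $\xi\eta=0$. □

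Now let $\gamma>0$. The last penalty in (1) bounds $s^t$. By (S.2), $\|x^{t+1}-x^t\|\le C\delta_t$, so $x^t$ converges by Lemma 2(i). Its limit satisfies (4) by Lemma 2(ii). This proves Theorem 1. □

## D. Proof of Theorem 2

### D.1. Convergence of the Factors

By Lemma 2(i) and (S.2), $\Theta^t\to\Theta^*$ and $P^t\to P^*$. A cluster point exists, so Proposition 1 gives $\theta_k^*=0$ for $k>K_0$.

If $\theta_k^*$ and $p_k^*$ are both non-zero, (S.2) shows that $s_k^t$ converges. Otherwise $s_k^t\theta_k^t(p_k^t)^\top\to0$. Hence the residual $E^t$ has a limit $E^*$. By (S.2), the residuals at the two intermediate points of an iteration have the same limit.

Suppose that $k\le K_0$ and $\theta_k^*=0$. Each free coordinate $\theta_{jk}^t$ decreases infinitely often. At those times, (S.1) and (2) give
$$s_k^t(E^tp_k^t)_j>a_k(c_{jk}-\theta_{jk}^t).$$
The right side tends to $a_kc_{jk}=a_k\theta^0_{jk}>0$, and $s_k^t$ is bounded. Thus $(E^*p_k^*)_j>0$ whenever $\theta_{jk}$ is free. The derivative $\theta_k^\top Ep_k$ used to update $s_k$ is then eventually positive. By (S.1), $s_k^t$ eventually decreases, so it converges.

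If $k\le K_0$ and $p_k^*=0$, the same argument applies with $\theta_k$ and $p_k$ exchanged and $b_k\mu_k>0$ in place of $a_kc_{jk}$. Therefore $s_k^t$ converges for all $k\le K_0$, and $\Theta^t\mathrm{diag}(s^t)$ converges.

### D.2. Stationarity

For $k>K_0$, (2) shows that $\partial_{s_k}F(x^t)\to0$ and that $\nabla_{p_k}F(x^t)$ converges. For $k\le K_0$, all coordinates of type $k$ and their derivatives converge. By Lemma 2(ii), every cluster point thus satisfies (4), except possibly in the coordinates $\theta_{jk}$ with $k>K_0$.

At a cluster point, these coordinates vanish and their derivatives are $s_k(E^*p_k^*)_j$. It remains to show that $(E^*p_k^*)_j\ge0$ whenever $\theta_{jk}$ is free.

Fix $k>K_0$ and omit it from the notation. Put
$$q^t=\theta^t/s^t,\qquad u^t=\theta^{t+1}/s^t,\qquad y^t=Yp^t,\qquad\hat y^t=\hat Y^tp^t.$$
Let $\tilde y^t$ be the value of $\hat Yp$ just before the update of $s$ in iteration $t$. By (S.2), $\|\tilde y^t-\hat y^t\|\le C\delta_t$. The first and third updates in (3) read
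$$u_j^t(\hat y_j^t+aq_j^t)=y_j^tq_j^t,\qquad\langle y^{t+1},q^{t+1}\rangle=\langle\tilde y^t,u^t\rangle.$$
The first identity gives $0\le u_j^t\le y_j^t/a$ on free coordinates, so $u^t$ is bounded. Summing it over $j$ and using the second identity yields
$$a\langle q^t,u^t\rangle=\langle y^t,q^t\rangle-\langle y^{t+1},q^{t+1}\rangle+\langle\tilde y^t-\hat y^t,u^t\rangle.$$
The first two terms on the right telescope, with $\langle y^t,q^t\rangle\ge0$. The last is absolutely summable by Lemma 2(i). Hence $\sum_t\langle q^t,u^t\rangle<\infty$, and on each free coordinate
$$q_j^tu_j^t=\frac{y_j^t(q_j^t)^2}{\hat y_j^t+aq_j^t}\longrightarrow0.\tag{S.5}$$

Suppose that $(E^*p^*)_j<0$, that is, $\lim y_j^t>\lim\hat y_j^t\ge0$. Then (S.5) forces $q_j^t\to0$. It follows that
$$\frac{\theta_j^{t+1}}{\theta_j^t}=\frac{y_j^t}{\hat y_j^t+aq_j^t}>1$$
for all large $t$, which contradicts $\theta_j^t\to0$. □
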